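# The More Keys a Sample Can Read Together, the Less Biased Its Attention: An Optimal Error Law for Stratified Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** MEROS (Yu, Xue, Wei and Zhao, 2026) estimates softmax attention from a stratified, input-independent sample that holds each far key with probability $1/r$. Its main theorem bounds the root-mean-square (RMS) error by $2\sqrt{2r}\,D\sigma$ and the bias by $8rD\sigma^2$. Here $D$ is the radius of the values, $P_c$ is the attention share of far cell $c$, and $\sigma^2=\sum_cP_c^2$. We replace this law by one that is optimal in both parts, with no further assumption on the input. The least bias is set by the **order** $k$ of the design, the largest number such that any $k$ keys of a cell can be sampled together. New non-negative weights on the same sample give bias $O(D\sum_cP_c^{k+1})$, and no estimator does better. If a whole cell can be sampled, the bias is $De^{-\Theta(1/\sigma^2)}$. For $r\ge4$ and small $r\sigma$, the best achievable bias is $Dr^{-\Theta(1/(r\sigma)^2)}$. The RMS error is at most $(1+o(1))\sqrt{r-1}\,D\sigma$, and this constant is minimax.

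> **What the new law offers**
> - **Less bias from the same keys.** For diffuse attention over $N$ patches, the bias on the MEROS sample falls from order $N^{-1}$ to $N^{-2}$ at $r=4$ and to $N^{-4}$ at $r=2$.
> - **Exponential decay at the same budget.** An arbitrarily small change of the design makes the bias exponentially small in the effective number of cells.
> - **Matching lower bounds.** These rates and the leading RMS constant cannot be improved.

## 1 Introduction

In a high-resolution vision transformer, much of the attention of a query is spread over many distant patches. Yu et al. [1] exploit this by computing nearby and global keys exactly and sampling the others cell by cell, at positions fixed in advance. Their Theorem 1 holds for every design with inclusion probability $1/r$ and independent cells. It states that
$$
\sqrt{\mathbb E\|\hat o-o\|^2}\le 2\sqrt{2r}\,D\sigma,\qquad \|\mathbb E\hat o-o\|\le 8rD\sigma^2,\qquad \sigma^2=\frac{\pi_{\mathcal F}^2}{n_{\rm eff}}, \tag{1}
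$$
where $\pi_{\mathcal F}$ is the far share of the attention and $n_{\rm eff}$ is the effective number of far cells.

The estimate $\hat o$ divides one unbiased sum by another, and the division creates the bias in (1). Unlike sampling noise, this error survives averaging over independent samples. We ask how much of each bound in (1) is unavoidable.

The RMS bound loses only a constant. The bias can be far smaller, because ***it is limited by which keys can appear in the sample together***. Expanding the softmax produces products of masses within a cell. A product can be estimated without bias if its keys are sometimes read together, and the first product that is never read determines the least bias.

Our contributions are the following.

- We construct *joint-inclusion weights* for every design covered by (1). They keep the first-order error of $\hat o$ and remove its bias up to the order of the design (Theorem 1).
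- We prove matching lower bounds. At finite order, they hold for every profile of cell shares and every estimator (Theorem 2).
- We locate a transition at $1/\sigma^2\asymp r^2$. Below it, the bias rate in (1) is optimal for convex estimators. Above it, the best design has exponentially small bias (Corollary 1).

## 2 Related Work

**Sampled attention.** MEROS [1] is the closest work. Certified Sparse Attention [2], priority sampling through vector search [3] and SANTA++ [4] choose keys using the input, and they also return a ratio of Horvitz–Thompson sums [5]. Attention coresets [6] beat the Monte Carlo rate by inspecting all keys and assuming bounded norms. We keep the sample independent of the input and assume no bound on the logits.

**Bias of importance sampling.** Agapiou et al. [7] prove the analogue of (1) for independent draws, and Proposition 1 uses their way of rearranging a ratio. For bounded importance weights, BR-SNIS [8] reduces the bias geometrically, and Uniform Race [9] returns one draw with exponentially small total variation error. Under moment conditions alone, Deligiannidis et al. [10] obtain polynomial rates, and unbiased estimators of random cost. Our exponential bound needs only the second moment $\sigma^2$. It relies on sampling a fixed fraction of a finite population.

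**Ratios in surveys.** The jackknife removes the leading bias of a ratio [11], also in stratified samples [12]. The principle that sample size limits the degree of an estimable polynomial goes back to Halmos [13]. We determine the least bias at every order, for general designs and with non-negative weights.

**Borrowed tools.** Writing softmax as a race of exponential clocks is the Gumbel-max identity, used for sublinear inference in [14]. Our alternating sums resemble Good–Toulmin extrapolation [15]. The lower bounds use standard parity and finite-difference arguments, and the beta prior of Hodges and Lehmann [16].

## 3 Method

Section 3.1 defines the order of a design, and Section 3.2 shows that the ratio does not benefit from it. Section 3.3 gives the new weights and their error law. Section 3.4 shows that the law is optimal. Full proofs are in Appendix B.

### 3.1 What a Design Can Read Together

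Fix one query. Key $j$ has mass $x_j\ge0$, the exponential of its logit, and value $v_j$. Masked keys have mass zero. Put
$$
Z=\sum_jx_j,\qquad p_j=x_j/Z,\qquad o=\sum_jp_jv_j,\qquad D\ge\max_j\|v_j-o\|.
$$
The *exact* keys are always read and have total mass $Z_{\rm ex}>0$. The *far* keys are partitioned into cells $c\in\mathcal C$ of any size. Let $P_c=\sum_{j\in c}p_j$, $\pi_{\mathcal F}=\sum_cP_c$ and $\sigma^2=\sum_cP_c^2$.

As in [1], a *design* draws a set $S$ of far keys independently of the input, with a budget $r>1$ and two properties.

**(P1)** Each far key lies in $S$ with probability $1/r$.

**(P2)** The sets $S\cap c$ are independent.

Let $w_j=1$ for exact keys and $w_j=r\,\mathbb I[j\in S]$ for far keys. With $y_j=w_jx_j$, $\hat Z=\sum_jy_j$ and $\hat Z_c=\sum_{j\in c}y_j$, the estimate of [1] is $\hat o=\sum_jy_jv_j/\hat Z$. Its linearized errors are
$$
\delta=\sum_jp_j(w_j-1),\qquad U=\sum_jp_j(w_j-1)(v_j-o).
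$$

Write $\pi_A=\Pr[A\subseteq S]$. The design has **order $k$** if $\pi_A>0$ for every set $A$ of at most $k$ keys from one cell. We allow $k=\infty$, which means that each cell is sometimes read whole. We then fix $\lambda\ge1$ with
$$
1/\pi_A\le r(\lambda r)^{|A|-1}\qquad\text{for all }A\subseteq c,\ 1\le|A|\le k. \tag{2}
$$
Every design has order 1 with $\lambda=1$, so this excludes no design. The order is **exactly $k$** if, in addition, every cell contains $k+1$ keys that are never sampled together.

The MEROS design keeps a uniformly random $8/r$ of the eight reflected pairs in each $4\times4$ cell, for $r\in\{2,4,8\}$. Its order is exactly $8/r$.

### 3.2 The Ratio Is Biased

**Proposition 1 (The ratio).** *For every design,*
$$
\sqrt{\mathbb E\|\hat o-o\|^2}\le2\sqrt{r-1}\,D\sigma,\qquad \|\mathbb E\hat o-o\|\le2(r-1)D\sigma^2 .
$$
*For reflected pairs at each $r\in\{2,4,8\}$, some input with equal cell shares has bias at least $(r-1)D\sigma^2/162$.*

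*Derivation.* The upper bounds follow from $\hat o-o=U-\delta(\hat o-o)$. In the example, $U$ is a multiple of $\delta$, so the last term has a nonzero mean.

A better analysis of $\hat o$ can therefore improve only constants. A better rate needs new weights.

### 3.3 Removing the Bias by Joint Inclusion

We start from the identity
$$
p_j=\int_0^\infty x_j\prod_ie^{-tx_i}\,dt .
$$
The integrand contains no division and factors over cells, so we can estimate each factor separately. Let $z_A(t)=\prod_{j\in A}(e^{-tx_j}-1)$. For a cell $c$ and a key $j\in c$, define
$$
m_c(t)=\sum_{\substack{A\subseteq S\cap c\\|A|\le k}}\frac{z_A(t)}{\pi_A},\qquad
\nu_j(t)=x_je^{-tx_j}\sum_{\substack{j\in A\subseteq S\cap c\\|A|\le k}}\frac{z_{A\setminus j}(t)}{\pi_A}.
$$
Set $M(t)=e^{-tZ_{\rm ex}}\prod_cm_c(t)$ and
$$
g_j(t)=\begin{cases}x_jM(t),& j\text{ exact},\\ \nu_j(t)\,e^{-tZ_{\rm ex}}\prod_{c'\ne c}m_{c'}(t),& j\in c.\end{cases}
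$$
These products can become large for large $t$, so we stop the integral at a time chosen from the sample.

**Algorithm 1 (Joint-inclusion weights).**

1. Put $H_c=2\lambda\hat Z_c$ and $\Psi(t)=\sum_c\min\{tH_c,t^2H_c^2\}$. Let $\tau=\sup\{t:\Psi(t)\le t\hat Z/2\}$.
2. Compute $W_j=\int_0^\tau g_j(t)\,dt+M(\tau)\,y_j/\hat Z$, where $M(\infty)=0$.
3. Put $\rho=(\sum_c\hat Z_c^2)^{1/2}/\hat Z$. *Accept* if all $W_j\ge0$ and $\sum_j|W_j-y_j/\hat Z|\le\rho/4$.
4. Return $\tilde o=\sum_jW_jv_j$ if accepted, and $\tilde o=\hat o$ otherwise.

Since $\sum_jg_j=-M'$, the weights sum to one. Thus $\tilde o$ is always a convex combination of the values that were read.

**Lemma 1 (The correction is small).** *On every draw, $\sum_j|W_j-y_j/\hat Z|\le104\lambda^2\rho^2$. The weights are accepted whenever $\rho\le1/(416\lambda^2)$.*

**Theorem 1 (Optimal error law).** *There are absolute constants $C,c_0>0$ such that the following holds for every design with (P1), (P2) and (2), and every input with $\sigma>0$.*

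*(i) The error satisfies*
$$
\sqrt{\mathbb E\|\tilde o-o\|^2}\le\tfrac52\sqrt r\,D\sigma,\qquad
\sqrt{\mathbb E\|\tilde o-o-U\|^2}\le C\lambda^2r^{3/2}D\sigma^2 .
$$
*In particular, the RMS error is at most $\sqrt{r-1}\,D\sigma+C\lambda^2r^{3/2}D\sigma^2$.*

*(ii) The bias is at most $C\lambda^2rD\sigma^2$, and also*
$$
\|\mathbb E\tilde o-o\|\le3D\sum_c(2P_c)^{k+1}+4D\,r^{-c_0/(\lambda^4r^2\sigma^2)} . \tag{3}
$$
*For $k=\infty$, the sum in (3) is absent.*

*Derivation.* Integrating $g_j$ up to a deterministic time leaves only the bias from products of more than $k$ keys in a cell, which is the first term of (3). The right deterministic time depends on the unknown $\sigma$. Replacing it by $\tau$, and allowing rejection, costs the second term.

By (i), the leading error is still $U$. Any variance that stratification or reflection saves is therefore kept to first order.

### 3.4 No Estimator Does Better

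An *estimator* is any integrable function of the sample, the masses and values read, and independent randomness. It is *convex* if it returns a convex combination of the values read.

**Theorem 2 (Lower bounds).** *Fix a design with (P1) and (P2). In (i)–(iii), the values lie in $[0,1]$ and $D=1$.*

*(i) Let the order be exactly $k<\infty$, and let $Q_c\ge0$ with $\sum_cQ_c<1$. Every estimator has bias at least $\sum_c(Q_c/9)^{k+1}$ on some input with $Q_c/2\le P_c\le2Q_c$ for all $c$.*

*(ii) Let $r\ge4$, let $\ell\ge1$ be an integer, and let $|\mathcal C|\ge r^2\ell$. Every estimator with outputs in $[0,1]$ has bias at least $r^{-\ell}/2$ on some input with $\sigma\le17/(r\sqrt\ell)$.*

*(iii) Let $0<s<1$ and $1\le\ell\le|\mathcal C|$. On some input with $\sigma^2=s^2/\ell$, every convex estimator has bias at least $s-1+(1-1/r)^\ell$.*

*(iv) For fixed $r$ and $|\mathcal C|\to\infty$, every estimator has RMS error at least $(1-o(1))\sqrt{r-1}\,D\sigma$ on some input with equal cell shares.*

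*Derivation.* For (i), we hide a parity bit in keys that are never read together. It changes the mean attention output but not the law of the observations. For (ii), an $\ell$-th finite difference of the output can be detected only when $\ell$ given keys are all sampled.

Now use one fixed design in every cell. Let $B(n)$ be the least worst-case value of $\text{bias}/D$ among convex estimators, over inputs with $\sigma^2\le1/n$ and any number of cells.

**Corollary 1 (The least bias).**

*(a) For order exactly $k<\infty$, the bias of $\tilde o$ is $O(D\sum_cP_c^{k+1})$, and $B(n)=\Theta(n^{-(k+1)/2})$. For order $\infty$, $B(n)=e^{-\Theta(n)}$ as $n\to\infty$. These constants depend on the design.*

*(b) Let $r\ge4$ and sample the keys independently. With absolute constants,*
$$
B(n)=\Theta(r/n)\quad\text{for }r\le n\le r^2/4,\qquad B(n)=r^{-\Theta(n/r^2)}\quad\text{for }n\ge2r^2/c_0 .
$$
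*The lower bounds in (b) hold for every design.*

The next statement uses the hypothesis of Corollary 1 in [1].

**Corollary 2 (Bias and resolution).** *Fix $\kappa\ge2$ and a design on $4\times4$ cells. Consider inputs with $N$ patches and $P_c\le\kappa\pi_{\mathcal F}/|\mathcal C|$, where $|\mathcal C|=(N-256)/16$. The least worst-case bias of a convex estimator, divided by $D$, has the following rate, and $\tilde o$ attains it.*

| Design in each cell | Order | Bound (1) | Least bias |
|---|---|---|---|
| Reflected pairs, $r=8$ | 1 | $O(N^{-1})$ | $\Theta(N^{-1})$ |
| Reflected pairs, $r=4$ | 2 | $O(N^{-1})$ | $\Theta(N^{-2})$ |
| Reflected pairs, $r=2$ | 4 | $O(N^{-1})$ | $\Theta(N^{-4})$ |
| Uniform subset of $16/r$ keys | $16/r$ | $O(N^{-1})$ | $\Theta(N^{-16/r})$ |
| Independent keys | $\infty$ | $O(N^{-1})$ | $e^{-\Theta(N)}$ |
| Pairs with rare whole cells | $\infty$ | $O(N^{-1})$ | $e^{-\Theta(N)}$ |

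The last design reads the whole cell with a fixed probability $\varepsilon\in(0,1/r)$, reads nothing with probability $(r-1)\varepsilon$, and otherwise draws reflected pairs. Each key still has inclusion probability $1/r$.

## 4 The Weights in Practice

**Keys.** Algorithm 1 reads exactly the keys that the ratio reads. The sample can be drawn before inference and shared by all queries, and the algorithm needs no estimate of $\sigma$ or $D$.

**Cost.** Each weight is a one-dimensional integral. For cells of bounded size, prefix and suffix products evaluate all integrands at one point in time linear in the number of keys read. The weights are not a softmax with a constant offset, so the fused kernel of [1] would have to change.

**Limits.** We have run no experiments, and the theorems concern exact integrals. Our proofs give $C=628$ and $c_0=1664^{-2}$. These constants establish the rates but do not certify a smaller bias at current image sizes. For one draw, noise dominates bias, and Theorem 2(iv) shows that its worst-case rate cannot improve. The bias matters when independent draws are averaged.

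## 5 Conclusion

For stratified sampling of attention, single inclusion probabilities determine the minimax RMS error to first order, while joint inclusion determines the least bias. Reweighting the same sample attains both limits. A design of order $k$ leaves a bias of order $\sum_cP_c^{k+1}$, and a design that can read a whole cell leaves an exponentially small one.

# Appendix

## A Notation and Setting

Multiplying all masses by a constant rescales $t$ and $\tau$ but leaves the weights unchanged. In the upper bounds we therefore take $Z=1$, so that $x_j=p_j$ and $\hat Z=1+\delta$. Write $u_j=v_j-o$, so that $\sum_jp_ju_j=0$, and let $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. Both $\hat o$ and $\tilde o$ lie within $D$ of $o$.

Let $\psi(x)=\min\{x,x^2\}$, so that $\Psi(t)=\sum_c\psi(tH_c)$. For $x\ge0$,
$$
e^x-x\le e^{\psi(x)},\qquad x\le\psi(x)+\tfrac14 . \tag{4}
$$
For the first inequality, use $e^x\le1+x+x^2$ when $x\le1$. The function $\Psi(t)/t$ is continuous and non-decreasing. Hence $\Psi(t)\le t\hat Z/2$ for $t\le\tau$, and $\Psi(t)>t\hat Z/2$ for $t>\tau$.

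Let $U_c$ and $\delta_c$ be the parts of $U$ and $\delta$ that come from cell $c$. They are centered and independent across cells. Since $\|w_j-1\|_2=\sqrt{r-1}$ for far keys, Minkowski's inequality gives $\|U_c\|_2\le\sqrt{r-1}\,DP_c$. Also $\|U_c\|\le rDP_c$ on every draw. The same bounds hold for $\delta_c$ without the factor $D$. Independent centered vectors satisfy
$$
\mathbb E\Big\|\sum_c X_c\Big\|^4\le\sum_c\mathbb E\|X_c\|^4+3\Big(\sum_c\mathbb E\|X_c\|^2\Big)^2 .
$$
Therefore
$$
\begin{gathered}
\|U\|_2\le\sqrt{r-1}\,D\sigma,\qquad \|\delta\|_2\le\sqrt{r-1}\,\sigma,\\
\|U\|_4^4\le4r^3D^4\sigma^4,\qquad \|\delta\|_4^4\le4r^3\sigma^4 .
\end{gathered} \tag{5}
$$

## B Proofs

### B.1 Proof of Proposition 1

From $(1+\delta)(\hat o-o)=U$ we obtain
$$
\hat o-o=U-\delta(\hat o-o),\qquad\|\hat o-o\|\le\|U\|+D|\delta| . \tag{6}
$$
With (5), this gives the RMS bound. Since $\mathbb EU=0$, the bias is at most $\|\delta\|_2\|\hat o-o\|_2\le2(r-1)D\sigma^2$.

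For the example, take $n$ cells and $0<p<1/(9n)$. In each cell, one marked pair has total mass $2p$ and value 1. Each other pair has total mass $p$ and value 0. The exact keys hold the remaining mass and have value 0. Then $D=1$ is admissible and $\sigma^2=81np^2$.

The eight pair weights of a cell sum to 8. If $w$ is the weight of its marked pair, it follows that $\delta_c=p(w-1)$ and $U_c=(2-o)\delta_c$. Hence
$$
\mathbb E\hat o-o=(2-o)\,\mathbb E\frac{\delta}{1+\delta}=-(2-o)\,\mathbb E\frac{\delta^2}{1+\delta}.
$$
Here $2-o\ge1$ and $0<1+\delta\le1+7np<2$. The bias is thus at least $\mathbb E\delta^2/2=(r-1)\sigma^2/162$. ∎

### B.2 Proof of Lemma 1

*One cell.* Write $f\ll F$ if each Taylor coefficient of $f$ at $t=0$ is bounded in absolute value by that of $F$. Since $\lambda r\ge1$, we have $1+\lambda r(e^{tx}-1)\ll e^{\lambda rtx}$. By (2),
$$
m_c\ll\prod_{j\in S\cap c}\bigl(1+\lambda r(e^{tx_j}-1)\bigr)\ll e^{\lambda t\hat Z_c},
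$$
$$
\nu_j\ll y_je^{tx_j}\prod_{i\in (S\cap c)\setminus j}\bigl(1+\lambda r(e^{tx_i}-1)\bigr)\ll y_je^{\lambda t\hat Z_c}.
$$
Moreover, $m_c(t)=1-t\hat Z_c+O(t^2)$ and $\nu_j(0)=y_j$. So $e^{t\hat Z_c}m_c\ll e^{tH_c}$ has constant term 1 and no linear term, and $e^{t\hat Z_c}\nu_j\ll y_je^{tH_c}$ has constant term $y_j$. For $t\ge0$, this gives
$$
|e^{t\hat Z_c}m_c-1|\le e^{tH_c}-1-tH_c\le e^{\psi(tH_c)}-1,\qquad |e^{t\hat Z_c}\nu_j-y_j|\le y_j(e^{tH_c}-1).
$$

*All cells.* Put $H_j=H_c$ for $j\in c$, and $H_j=0$ for exact keys. Let $b_j=tH_j+\sum_{c\not\ni j}\psi(tH_c)$. The inequality $|\prod(1+a_i)-1|\le\prod(1+|a_i|)-1$ yields
$$
|g_j-y_je^{-t\hat Z}|\le y_je^{-t\hat Z}(e^{b_j}-1),\qquad |M-e^{-t\hat Z}|\le e^{-t\hat Z}(e^{\Psi}-1). \tag{7}
$$
By (4), $b_j\le\Psi+\frac14$. Consequently, for all $t\ge0$,
$$
\sum_j|g_j(t)|\le\hat Z\,e^{1/4-t\hat Z+\Psi(t)},\qquad |M(t)|\le e^{-t\hat Z+\Psi(t)} . \tag{8}
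$$

*Integration.* We also have $b_j\le tH_j+\Psi$ and $\Psi\le4\lambda^2\rho^2t^2\hat Z^2$. Using $e^b-1\le be^b$ in (7), we find for $t\le\tau$ that
$$
|g_j-y_je^{-t\hat Z}|\le e^{1/4}y_je^{-t\hat Z/2}\bigl(tH_j+4\lambda^2\rho^2t^2\hat Z^2\bigr),
$$
$$
|M-e^{-t\hat Z}|\le4\lambda^2\rho^2\max_{s\ge0}s^2e^{-s/2}\le9\lambda^2\rho^2 .
$$
Replacing $g_j$ by $y_je^{-t\hat Z}$ and $M$ by $e^{-t\hat Z}$ in the definition of $W_j$ gives exactly $y_j/\hat Z$. Since $\int_0^\infty se^{-s/2}ds=4$ and $\int_0^\infty s^2e^{-s/2}ds=16$,
$$
\Big|W_j-\frac{y_j}{\hat Z}\Big|\le\frac{y_j}{\hat Z}\Big(\frac{6H_j}{\hat Z}+92\lambda^2\rho^2\Big).
$$
Summing over $j$ gives at most $12\lambda\rho^2+92\lambda^2\rho^2\le104\lambda^2\rho^2$.

If $\rho\le1/(416\lambda^2)$, this sum is at most $\rho/4$. In that case $H_j/\hat Z\le2\lambda\rho\le1/208$, so the bracket is below 1 and all $W_j\ge0$. ∎

### B.3 Proof of Theorem 1

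*Second moments.* Let $V=\sum_c\hat Z_c^2$. Since $0\le\hat Z_c\le rP_c$ and $\mathbb E\hat Z_c=P_c$, we have $\mathbb EV\le r\sigma^2$ and $V\le r^2\sigma^2$. Hence $\mathbb EV^2\le r^3\sigma^4$. Because $\rho\le1$,
$$
\rho=\rho\hat Z+\rho(1-\hat Z)\le\sqrt V+|\delta| .
$$
By (5), $\|\rho\|_2\le2\sqrt r\,\sigma$ and $\|\rho^2\|_2\le2\|V\|_2+2\|\delta\|_4^2\le6r^{3/2}\sigma^2$.

Both sets of weights sum to one. The acceptance test and Lemma 1 therefore give, on every draw,
$$
\|\tilde o-\hat o\|\le D\min\{\rho/4,\ 104\lambda^2\rho^2\}.
$$
With Proposition 1, the first entry bounds the RMS error by $\frac52\sqrt r\,D\sigma$, and the second bounds the bias by $418\lambda^2rD\sigma^2$. By (5) and (6),
$$
\|\hat o-o-U\|_2\le\|\delta\|_4\bigl(\|U\|_4+D\|\delta\|_4\bigr)\le4r^{3/2}D\sigma^2 .
$$
Thus $\|\tilde o-o-U\|_2\le628\lambda^2r^{3/2}D\sigma^2$. This proves (i) and the first claim of (ii).

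It remains to prove (3) with $c_0=1664^{-2}$. If $\sigma>1/4$, its last term exceeds $D$ and there is nothing to prove. Assume $\sigma\le1/4$ and set
$$
L=\ln r,\qquad\gamma=\frac1{208\lambda},\qquad T=\frac{\gamma L}{32\lambda^2r^2\sigma^2}\le\frac1{16\sigma^2},\qquad E_T=\sum_ju_j\int_0^Tg_j(t)\,dt .
$$
We bound first $\|\mathbb EE_T\|$ and then $\mathbb E\|\tilde o-o-E_T\|$.

*The deterministic time.* Taking expectations cancels the factors $1/\pi_A$:
$$
\mathbb Em_c=\sum_{A\subseteq c,\ |A|\le k}z_A,\qquad \mathbb E\nu_j=p_je^{-tp_j}\sum_{A\subseteq c\setminus j,\ |A|\le k-1}z_A .
$$
For $k=\infty$, these equal $e^{-tP_c}$ and $p_je^{-tP_c}$. Then (P2) gives $\mathbb Eg_j=p_je^{-t}$, so $\mathbb EE_T=0$.

For finite $k$, apply the Bonferroni inequalities to independent events of probabilities $1-e^{-tp_i}\le tp_i$. They give
$$
|e^{tP_c}\mathbb Em_c-1|\le\beta_c:=e^{tP_c}\frac{(tP_c)^{k+1}}{(k+1)!},\qquad
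|e^{tP_c}\mathbb E\nu_j-p_j|\le p_je^{tP_c}\frac{(tP_c)^k}{k!}.
$$
Multiplying the independent factors and summing over $j$, we obtain
$$
\sum_j|\mathbb Eg_j-p_je^{-t}|\le e^{-t}\prod_c(1+\beta_c)\sum_ce^{tP_c}P_c^{k+1}\Big(\frac{t^k}{k!}+\frac{t^{k+1}}{(k+1)!}\Big).
$$
Since $k\ge1$, comparing Taylor coefficients shows that $1+\beta_c\le e^{2tP_c}-2tP_c$. By (4), the product is at most $e^{4t^2\sigma^2}\le e^{t/4}$ for $t\le T$. Also $e^{tP_c}\le e^{t/4}$, because $P_c\le\sigma$. Integrating against the remaining factor $e^{-t/2}$ and using $\sum_jp_ju_j=0$ gives
$$
\|\mathbb EE_T\|\le D\,(2^{k+1}+2^{k+2})\sum_cP_c^{k+1}=3D\sum_c(2P_c)^{k+1}. \tag{9}
$$

*The random time.* We claim that on every draw
$$
\|\tilde o-o-E_T\|\le4D\exp\bigl(2\Psi(T)-\gamma T\hat Z\bigr). \tag{10}
$$
Suppose first that the weights are accepted and $\tau\ge T$. Then
$$
\tilde o-o-E_T=\sum_ju_j\int_T^\tau g_j\,dt+M(\tau)(\hat o-o).
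$$
By (8), its norm is at most $(2e^{1/4}+1)De^{-T\hat Z/2}$, which implies (10).

On all other draws we have
$$
\gamma T\hat Z\le\Psi(T)+\tfrac12 . \tag{11}
$$
If $\tau<T$, this follows from $\Psi(T)>T\hat Z/2$. If the weights are rejected, Lemma 1 gives $(\sum_cH_c^2)^{1/2}=2\lambda\rho\hat Z>\gamma\hat Z$. Splitting the cells according to whether $TH_c\le1$ shows that
$$
T^2\sum_cH_c^2\le\Psi(T)+\Psi(T)^2\le\bigl(\Psi(T)+\tfrac12\bigr)^2,
$$
and (11) follows again.

On these draws, (8) and the monotonicity of $\Psi$ give $\|E_T\|\le De^{1/4+\Psi(T)}$. Hence $\|\tilde o-o-E_T\|\le(1+e^{1/4})De^{\Psi(T)}$. Since $(1+e^{1/4})e^{1/2}<4$, inequality (11) yields (10).

*The exponential moment.* Fix a cell. Put $X=TH_c$, $u=2\lambda rTP_c$ and $a=\gamma/(2\lambda)\le1$. Then $0\le X\le u$, $\mathbb EX=u/r$ and $aX=\gamma T\hat Z_c$. We show that
$$
\ln\mathbb E\,e^{2\psi(X)-aX}\le-\frac{au}r+\frac{4u^2}L . \tag{12}
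$$

If $u\le1$, the exponent $\xi=2X^2-aX$ satisfies $|\xi|\le2X\le2$. Thus
$$
e^\xi\le1+\xi+1.1\,\xi^2\le1-aX+7X^2 .
$$
Now $\mathbb EX^2\le u^2/r$ and $7/r\le4/L$ give (12).

If $u>1$, convexity and the inequality $2u\le2u^2/L+L/2$ give
$$
\mathbb E\,e^{2\psi(X)-aX}\le\mathbb Ee^{2X}\le1+e^{2u}/r\le(1+r^{-1/2})\,e^{2u^2/L}.
$$
Both $r^{-1/2}$ and $au/r$ are at most $u^2/L$, so (12) holds in this case too.

We have $au/r=\gamma TP_c$, and the exact keys contribute the factor $e^{-\gamma TZ_{\rm ex}}$. By (P2) and the choice of $T$,
$$
\mathbb E\,e^{2\Psi(T)-\gamma T\hat Z}\le\exp\Big(-\gamma T+\frac{16\lambda^2r^2\sigma^2T^2}{L}\Big)=e^{-\gamma T/2}=r^{-c_0/(\lambda^4r^2\sigma^2)} .
$$
Together with (9) and (10), this proves (3). ∎

### B.4 Proof of Theorem 2

For (i) and (ii), start from a baseline input with total mass 1, cell shares $Q_c$ and all values 0. To *boost* a key of mass $b$ by $x>0$, give it mass $b+x$ and value $x/(b+x)$. A boost by 0 changes nothing. If the boosts total $X$, then $o=X/(1+X)$.

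*(i)* Let $m=k+1$. In each cell, choose a set $F_c$ of $m$ keys with $\pi_{F_c}=0$. Independently across cells, draw a subset $A_c\subseteq F_c$ and boost each of its keys by $\xi_c=Q_c/m$. Under the *even prior*, each $A_c$ is uniform among the subsets of even size. The *odd prior* is defined likewise. The mass of each cell and the total mass grow by at most a factor of 2, so $Q_c/2\le P_c\le2Q_c$.

Under both priors, the restriction of $A_c$ to any proper subset of $F_c$ is uniform. The sample never contains $F_c$, so the observations have the same law under both. The estimator therefore has the same prior mean.

The true outputs have different prior means. Put
$$
a_c=e^{-t\xi_c/2}\cosh(t\xi_c/2),\qquad b_c=e^{-t\xi_c/2}\sinh(t\xi_c/2).
$$
Then $\mathbb Ee^{-t\xi_c|A_c|}=a_c^m\pm b_c^m$, with the plus sign for the even prior. Since $1-o=\int_0^\infty e^{-t(1+X)}dt$, the two means of $o$ differ by
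$$
\Gamma=\int_0^\infty e^{-t}\Big[\prod_c(a_c^m+b_c^m)-\prod_c(a_c^m-b_c^m)\Big]dt .
$$
After expansion, every surviving term in the bracket is non-negative. Keep those with exactly one factor $b_c^m$, and use $\cosh x\ge1$, $\sinh x\ge x$ and $m\sum_c\xi_c\le1$. This gives
$$
\Gamma\ge2\sum_c\Big(\frac{\xi_c}2\Big)^m\int_0^\infty t^me^{-3t/2}dt=\frac43\,\frac{m!}{m^m}\sum_c\Big(\frac{Q_c}3\Big)^m\ge2\sum_c\Big(\frac{Q_c}9\Big)^m,
$$
where the last step uses $m!/m^m\ge e^{1-m}$. Some input in the support of one of the priors has bias at least $\Gamma/2$.

*(ii)* Take equal baseline shares, so that $(\sum_cQ_c^2)^{1/2}\le1/(r\sqrt\ell)$. Choose a set $F$ of $\ell$ keys from distinct cells. By (P1) and (P2), $\pi_F=r^{-\ell}$. For $A\subseteq F$, let input $A$ boost each key of $A$ by $x=16/(r\ell)$. All these inputs have
$$
\sigma\le\frac1{r\sqrt\ell}+x\sqrt\ell=\frac{17}{r\sqrt\ell}.
$$

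Let $o_A$ be the true output on input $A$. Let $Y_A\in[0,1]$ be the estimate, computed with the same sample and randomness for all $A$. If some $j\in F$ is not sampled, the terms for $A$ and $A\triangle\{j\}$ cancel in $\sum_A(-1)^{|A|}Y_A$. Otherwise this sum has absolute value at most $2^{\ell-1}$. Hence
$$
\Big|\sum_A(-1)^{|A|}\mathbb EY_A\Big|\le\tfrac12(2/r)^\ell .
$$

The $\ell$-th finite difference of $i\mapsto1/(1+ix)$ gives
$$
\Phi:=\Big|\sum_A(-1)^{|A|}o_A\Big|=\prod_{i=1}^\ell\frac{ix}{1+ix}.
$$
With $h=\ell x=16/r\le4$,
$$
-\ln\Phi\le\int_0^\ell\ln\Big(1+\frac1{sx}\Big)ds=\ell\ln\frac{(1+h)^{1+1/h}}h .
$$
The function $(1+h)^{1+1/h}$ is increasing, and $5^{5/4}<8$. Thus $\Phi\ge(h/8)^\ell=(2/r)^\ell$. The absolute biases of the $2^\ell$ inputs therefore sum to at least $\frac12(2/r)^\ell$, and one of them is at least $r^{-\ell}/2$.

*(iii)* Give $\ell$ keys from distinct cells mass $s/\ell$ and value 1. Put mass $1-s$ on the exact keys, and set all other masses and values to zero. Then $o=s$ and $\sigma^2=s^2/\ell$. With probability $(1-1/r)^\ell$, none of the $\ell$ keys is read and a convex estimator returns 0. Its mean is thus at most $1-(1-1/r)^\ell$.

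*(iv)* Let $n=|\mathcal C|$ and fix $\pi_{\mathcal F}\in(0,1)$. One marked key in each cell has mass $\pi_{\mathcal F}/n$, and the exact keys hold the rest. All unmarked values are 0. Draw $\theta\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha=\sqrt n$. Given $\theta$, the marked values are independent signs, equal to $+1$ with probability $\theta$.

Condition on a sample that contains $K$ marked keys. The beta posterior satisfies
$$
\mathbb E\operatorname{Var}(\theta\mid\text{data})=\frac{\mathbb E[\theta(1-\theta)]}{K+2\alpha},\qquad 4\,\mathbb E[\theta(1-\theta)]=\frac{2\alpha}{2\alpha+1}.
$$
By the law of total variance, the Bayes risk for $o$ under squared loss is
$$
R(K)=\frac{\pi_{\mathcal F}^2}{n^2}\,\frac{2\alpha}{2\alpha+1}\Big(n-K+\frac{(n-K)^2}{K+2\alpha}\Big)
=\frac{\pi_{\mathcal F}^2}{n^2}\,\frac{2\alpha}{2\alpha+1}\,\frac{(n-K)(n+2\alpha)}{K+2\alpha}.
$$
This function is convex in $K$, and $\mathbb EK=n/r$. By Jensen's inequality, every estimator has prior mean squared error at least $R(n/r)=(1-o(1))(r-1)\sigma^2$.

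The choice $D=1+|o|$ is admissible. Under the prior, $\mathbb Eo^2\to0$, so $\mathbb ED^2\to1$. Some input therefore has mean squared error at least $(1-o(1))(r-1)D^2\sigma^2$. ∎

### B.5 Proof of Corollary 1

*(a)* For finite $k$, Jensen's inequality and $P_c\le\sigma$ give
$$
\sigma^{2k}\le\sum_cP_c^{k+1}\le\sigma^{k+1}.
$$
For a fixed design, the last term of (3) is $O(D\sigma^{2k})$. This proves both upper bounds. For the lower bound, apply Theorem 2(i) with one share $Q_c=1/(2\sqrt n)$ and all others zero.

For $k=\infty$, the upper bound is (3). Theorem 2(iii) with $\ell=\lceil n\rceil$ and $s\to1$ gives $B(n)\ge(1-1/r)^{\lceil n\rceil}$.

*(b)* Independent keys have order $\infty$ and $\lambda=1$. Theorem 1(ii) gives
$$
B(n)\le\min\{Cr/n,\ 4r^{-c_0n/r^2}\}.
$$
For $r\ge4$ and $n\ge2r^2/c_0$, the second entry is at most $r^{-c_0n/(2r^2)}$.

For $r\le n\le r^2/4$, apply Theorem 2(iii) with $\ell=\lfloor r^2/(4n)\rfloor$ and $s=2\ell/r\le\frac12$. Then $\sigma^2=4\ell/r^2\le1/n$, and the bias is at least $\ell/r\ge r/(8n)$. For $n\ge2r^2/c_0$, apply Theorem 2(ii) with $\ell=\lceil289n/r^2\rceil$. Neither lower bound depends on the design. ∎

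### B.6 Proof of Corollary 2

The hypothesis gives $\sum_cP_c^{k+1}\le(\kappa/|\mathcal C|)^k$ and $\sigma^2\le\kappa/|\mathcal C|$. Substituting these into (3) proves the upper bounds $O(N^{-k})$ and $e^{-\Omega(N)}$.

For finite order, use the inputs of Theorem 2(i) with $Q_c=1/(2|\mathcal C|)$. Their cell masses differ by at most a factor of 2, so they satisfy the hypothesis, and one of them has bias $\Omega(|\mathcal C|^{-k})$. For infinite order, use Theorem 2(iii) with $\ell=|\mathcal C|$ and $s\to1$. That input has equal cell shares.

It remains to identify the orders. Any $8/r$ keys meet at most $8/r$ reflected pairs and can be sampled together, whereas $8/r+1$ keys from distinct pairs cannot. A uniform subset of $16/r$ keys can contain any set of that size and no larger set. The last two designs read the whole cell with positive probability. In each case, $\lambda$ depends only on the design in one cell, and not on $N$. ∎
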